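# A Short Energy Proof of Reduced Basis Convergence for a Nonsmooth Semilinear Elliptic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bernreuther, Müller and Volkwein proved that the reduced basis error for the homogeneous Dirichlet problem $-c(\mu)\Delta y+a(\mu)\max\{0,y\}=f(\mu)$ is of first order in the fill distance of the snapshot parameters. Here the data are Lipschitz continuous in $\mu$, $c$ is uniformly positive, $a$ is nonnegative, and either the parameter set is compact or $a$ and $c$ are constant. Under these assumptions, their theorem is derived from a single convexity inequality for the energy. The proof needs no continuity estimate for the solution operator, no a-posteriori error bound and no Céa lemma. Its constant is mesh independent and at most half of the original one.

**Keywords:** Nonsmooth semilinear elliptic equations, reduced basis method, a-priori error estimation, fill distance, strong convexity.

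## 1 Introduction

This note is concerned with the reduced basis (RB) approximation of the parametrized nonsmooth problem

$$
y\in W,\qquad c(\mu)\langle\nabla y,\nabla\varphi\rangle_{L^2}+a(\mu)\langle y^+,\varphi\rangle_{L^2}=\langle f(\mu),\varphi\rangle_{V',V}\quad\text{for all }\varphi\in W. \tag{1}
$$

Here $y^+:=\max\{0,y\}$, the parameter $\mu$ varies in a set $\mathcal P$, and $W$ is a finite dimensional subspace of $V:=H_0^1(\Omega)$. We write $|v|_1:=\|\nabla v\|_{L^2}$ and use the norm $\|v\|_V:=(|v|_1^2+\|v\|_{L^2}^2)^{1/2}$ on $V$. The data are subject to the following conditions.

**Assumption 1.1.**

1) *$\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain and $\mathcal P\subset\mathbb R^p$ is nonempty,*
2) *$c\colon\mathcal P\to\mathbb R$, $a\colon\mathcal P\to\mathbb R$ and $f\colon\mathcal P\to V'$ are Lipschitz continuous with constants $L_c$, $L_a$ and $L_f$,*
3) *$C_2:=\inf_{\mathcal P}c>0$ and $a\ge0$,*
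4) *$\mathcal P$ is compact, or $a$ and $c$ are constant, in which case we take $L_a=L_c=0$.*

These conditions are implied by [3, Assumptions 1.1 and 2.1]. With the Poincaré constant $C_P$ of $\Omega$ and $C_1:=1+C_P^2$, we have

$$
\|v\|_{L^2}\le C_P|v|_1,\qquad \|v\|_V\le\sqrt{C_1}\,|v|_1\qquad\text{for all }v\in V. \tag{2}
$$

We set $F:=\sup_{\mu\in\mathcal P}\|f(\mu)\|_{V'}$, which is finite for compact $\mathcal P$, and adopt the convention $0\cdot\infty=0$.

Equation (1) is a model constraint in nonsmooth optimal control, cf. [5]. Let $y_h(\mu)$ be its solution in a finite element (FE) space $V_h$. The RB method replaces $V_h$ by the span $V_\ell$ of the snapshots $y_h(\nu)$, where $\nu$ runs through a sample set $\mathcal P_\ell\subset\mathcal P$; see, e.g., [8]. We denote the solution in $V_\ell$ by $y_\ell(\mu)$ and the fill distance by $h_\ell:=\sup_{\mu\in\mathcal P}\operatorname{dist}(\mu,\mathcal P_\ell)$. Building on the thesis [2], Bernreuther, Müller and Volkwein [3, Theorem 2.7] showed that the RB error is in $\mathcal O(h_\ell)$, uniformly in $\mu$. Their proof gives the bound

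$$
\sup_{\mu\in\mathcal P}\|y_h(\mu)-y_\ell(\mu)\|_V\le 2L_{\mathcal S}h_\ell,\qquad L_{\mathcal S}=\frac{C_1}{C_2}\Big(\frac{L_c+C_1L_a}{C_2}\,F+L_f\Big). \tag{3}
$$

Our aim is a simpler proof of this theorem, including the explicit constant.

The earlier proofs of such estimates that we are aware of follow one of two routes, and both first establish continuity of the parameter-to-solution map. In [3], the error is split into three terms at a nearest sample parameter. Two terms are controlled by the Lipschitz continuity of the FE and RB solution operators. The third vanishes by the reproduction of solutions, which is obtained from the proof of an a-posteriori bound. The same splitting appears in [1, Theorem 5.7] for control problems with linear state equations. The other route, standard for linear equations, combines the Lipschitz continuity of the FE solution operator with Céa's lemma; see [9, Section 3.2.1], and [6, Lemma 1] for a nonlinear Céa lemma.

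We compare energies instead. *The RB solution has no more energy than any snapshot, and a nearby snapshot has almost minimal energy because its residual is small.* This takes one chain of inequalities, and it replaces $2L_{\mathcal S}$ in (3) by a constant $L\le L_{\mathcal S}$. The continuity of the discrete solution operator, the a-posteriori bound and the reproduction of solutions are not used. They follow from the same chain.

The ingredients are classical. The use of energy differences to measure nonlinear Galerkin errors goes back to the Ritz principle, cf., e.g., [7, Section 4.2] and [4, Section 4.4]. The bound of the excess energy by the squared residual is the Polyak–Łojasiewicz inequality for strongly convex functions, and we repeat its usual proof, cf. [10, Appendix B]. The use of a nearby snapshot and the estimation of the coefficient differences are as in [3]. Our contribution is to combine these so that the auxiliary results above are no longer needed.

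Section 2 introduces the energy and contains the complete proof, followed by an example in which the new bound is attained. Section 3 concludes.

## 2 Model Order Reduction for the Nonsmooth Equation

Assumption 1.1 is in force from now on. For $\mu\in\mathcal P$ and $v,\varphi\in V$, we define the energy and the residual

$$
\begin{aligned}
E_\mu(v)&:=\frac{c(\mu)}2|v|_1^2+\frac{a(\mu)}2\|v^+\|_{L^2}^2-\langle f(\mu),v\rangle_{V',V},\\
r_\mu(v;\varphi)&:=\langle f(\mu),\varphi\rangle_{V',V}-c(\mu)\langle\nabla v,\nabla\varphi\rangle_{L^2}-a(\mu)\langle v^+,\varphi\rangle_{L^2}.
\end{aligned}
$$

Thus $y\in W$ solves (1) if and only if $r_\mu(y;\cdot)$ vanishes on $W$. The convexity inequality on which everything rests is the lower bound in the next lemma. The upper bound serves only to show that solutions exist.

**Lemma 2.1.** *Let Assumption 1.1 hold. For all $\mu\in\mathcal P$ and $v,\varphi\in V$,*

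$$
\frac{C_2}2|\varphi|_1^2\le E_\mu(v+\varphi)-E_\mu(v)+r_\mu(v;\varphi)\le\frac{c(\mu)}2|\varphi|_1^2+\frac{a(\mu)}2\|\varphi\|_{L^2}^2. \tag{4}
$$

*Proof.* Since $t^+$ is the derivative of $\frac12(t^+)^2$, the middle expression equals

$$
\frac{c(\mu)}2|\varphi|_1^2+a(\mu)\int_\Omega\int_0^{\varphi(\boldsymbol x)}\big((v(\boldsymbol x)+t)^+-v(\boldsymbol x)^+\big)\,\mathrm dt\,\mathrm d\boldsymbol x .
$$

The inner integral lies between $0$ and $\frac12\varphi(\boldsymbol x)^2$ because $t\mapsto t^+$ is nondecreasing and $1$-Lipschitz. □

**Proposition 2.2.** *Let Assumption 1.1 hold, let $\mu\in\mathcal P$ and let $W\subset V$ be a finite dimensional subspace. Then (1) has exactly one solution $y$, and*

$$
\frac{C_2}2|w-y|_1^2\le E_\mu(w)-E_\mu(y)\quad\text{for all }w\in W. \tag{5}
$$

*In particular, $y$ minimizes $E_\mu$ over $W$.*

*Proof.* The energy is continuous and, by (2), tends to infinity as $|v|_1\to\infty$. It therefore has a minimizer on $W$. By (4), its derivative is $-r_\mu$, so this minimizer solves (1). For any solution $y$, the lower bound in (4) with $v=y$ and $\varphi=w-y$ is (5). Hence every solution is a strict global minimizer on $W$, and there is only one. □

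### 2.1 RB Convergence Analysis

Let $V_h\subset V$ be any finite dimensional subspace and let $\mathcal P_\ell\subset\mathcal P$ be nonempty. Let $V_\ell$ be any subspace of $V_h$ that contains $y_h(\nu)$ for all $\nu\in\mathcal P_\ell$. As before, $y_h(\mu)$ and $y_\ell(\mu)$ solve (1) with $W=V_h$ and $W=V_\ell$, respectively.

**Theorem 2.3.** *Let Assumption 1.1 hold and let $V_h$, $\mathcal P_\ell$ and $V_\ell$ be as above. Then*

$$
\|y_h(\mu)-y_\ell(\mu)\|_V\le L\operatorname{dist}(\mu,\mathcal P_\ell)\quad\text{for all }\mu\in\mathcal P, \tag{6}
$$

*where*

$$
L:=\frac{C_1}{C_2}\Big(\frac{L_c+C_P^2L_a}{C_2}\,F+L_f\Big)\le L_{\mathcal S}<\infty
$$

*does not depend on $V_h$, $\mathcal P_\ell$ or $V_\ell$. In particular, for every sequence of such sample sets and RB spaces,*

$$
\sup_{\mu\in\mathcal P}\|y_h(\mu)-y_\ell(\mu)\|_V\le Lh_\ell\in\mathcal O(h_\ell).
$$

*Proof.* Fix $\mu\in\mathcal P$ and $\nu\in\mathcal P_\ell$, and put $\delta:=\|\mu-\nu\|_{\mathbb R^p}$ and

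$$
y:=y_h(\mu),\qquad u:=y_\ell(\mu),\qquad z:=y_h(\nu)\in V_\ell .
$$

Testing the equation for $z$ with $z$ itself and using $z^+z\ge0$ and (2) gives $|z|_1\le\sqrt{C_1}\,\|f(\nu)\|_{V'}/C_2$. Since $r_\nu(z;\cdot)$ vanishes on $V_h$, the Lipschitz continuity of the data and (2) yield, for all $\varphi\in V_h$,

$$
\begin{aligned}
r_\mu(z;\varphi)&=r_\mu(z;\varphi)-r_\nu(z;\varphi)\\
&\le\delta\big(\sqrt{C_1}L_f+(L_c+C_P^2L_a)|z|_1\big)|\varphi|_1\le\rho\,|\varphi|_1,\qquad \rho:=\frac{C_2L\delta}{\sqrt{C_1}}.
\end{aligned}\tag{7}
$$

Consequently,

$$
\begin{aligned}
\frac{C_2}2|u-y|_1^2&\le E_\mu(u)-E_\mu(y)&&\text{by (5) with }W=V_h\\
&\le E_\mu(z)-E_\mu(y)&&\text{as }u\text{ minimizes }E_\mu\text{ over }V_\ell\ni z\\
&\le\rho\,|y-z|_1-\frac{C_2}2|y-z|_1^2&&\text{by (4) and (7) with }v=z,\ \varphi=y-z\\
&\le\frac{\rho^2}{2C_2}&&\text{by Young's inequality.}
\end{aligned}\tag{8}
$$

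Hence $\|u-y\|_V\le\sqrt{C_1}\,\rho/C_2=L\delta$, and the infimum over $\nu\in\mathcal P_\ell$ gives (6). Finally, $L\le L_{\mathcal S}$ because $C_P^2\le C_1$, and $L_{\mathcal S}$ is finite by Assumption 1.1-4). □

This proves [3, Theorem 2.7] together with the bound (3).

**Remark 2.4.** *For finite dimensional spaces, the auxiliary estimates behind the proof in [3] can now be read off from (8).*

1) *The chain (8) holds for every $z\in V_\ell$ and every $\rho\ge0$ with $r_\mu(z;\varphi)\le\rho|\varphi|_1$ on $V_h$. Choosing $\rho=\sqrt{C_1}\,\|r_\mu(z;\cdot)\|_{V_h'}$, we obtain*
$$
\|y_h(\mu)-y_\ell(\mu)\|_V\le\frac{C_1}{C_2}\inf_{z\in V_\ell}\|r_\mu(z;\cdot)\|_{V_h'} .
$$
*The choice $z=y_\ell(\mu)$ gives the a-posteriori bound [3, Proposition 2.4]. If $y_h(\mu)\in V_\ell$, then $z=y_h(\mu)$ gives the reproduction of solutions [3, Corollary 2.6].*

2) *By (5), the second line of (8) also dominates $\frac{C_2}2|z-y|_1^2$. Taking $\mathcal P_\ell=\mathcal P$ and $V_\ell=V_h$, we find that $\mu\mapsto y_h(\mu)$ is $L$-Lipschitz continuous, cf. [3, Proposition 2.2].*

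### 2.2 An Example with Equality

The right hand side of (6) cannot be multiplied by a universal factor smaller than one. The data in the following example are adapted to the given sample set, so it does not exclude faster convergence for a particular problem.

**Example 2.1.** Let $\mathcal P_\ell\subset\mathcal P$ be nonempty, $c=1$ and $a=0$. Let $C_P$ be the optimal Poincaré constant and let $\psi$ be a first Dirichlet eigenfunction of $-\Delta$ with $\|\psi\|_V=1$. Then $\langle\psi,\varphi\rangle_V=C_1\langle\nabla\psi,\nabla\varphi\rangle_{L^2}$ for all $\varphi\in V$. The right hand side

$$
\langle f(\mu),\varphi\rangle_{V',V}:=\operatorname{dist}(\mu,\mathcal P_\ell)\,\langle\nabla\psi,\nabla\varphi\rangle_{L^2}
$$

is therefore Lipschitz continuous with $L_f=1/C_1$, which gives $L=1$. For any finite dimensional $V_h$ containing $\psi$, we have $y_h(\mu)=\operatorname{dist}(\mu,\mathcal P_\ell)\,\psi$. All snapshots vanish, so their span is $V_\ell=\{0\}$ and $y_\ell(\mu)=0$. Thus (6) is an equality for every $\mu\in\mathcal P$.

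## 3 Conclusion

Under Assumption 1.1, first order convergence of the RB method in the fill distance follows from comparing the energy of the RB solution with that of one snapshot. This removes the preparatory continuity and reproduction results from the proof and improves the constant of [3] by a factor of at least two. The argument relies on (1) being the optimality condition of a strongly convex energy. It makes no statement about the coupled stationarity system that is also studied in [3].
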